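\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Ld}{\mathcal L^{\mathrm{down}}}
\newcommand{\Lu}{\mathcal L^{\mathrm{up}}}
\newcommand{\T}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\RQ}{\mathrm{RQ}}
\newcommand{\ee}{\mathrm e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

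\title{Hodge Spectral Delocalization\\ in Nonlinear Simplicial Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep linear simplicial networks concentrate their features in the harmonic space or in the top gradient or curl eigenspace. We show that in nonlinear networks that amplify their signal, the geometry of the complex can rule out all three outcomes. We study infinitely wide networks with $\tanh$-type activations and random, non-symmetric, depth-varying weights. Up to an explicit threshold in the weight variance, the linear trichotomy holds and the features vanish. For larger weights we prove a Liouville theorem. On any complex whose volume growth has dimension below four, every infinite-depth limit of a full-rank input has mass $o(N)$ in every subspace of dimension $o(N)$, where $N$ is the number of simplices. For node and edge features, the effective rank of the limit is therefore proportional to $N$ as soon as the harmonic rate exceeds one. On a fine mesh with few holes, the harmonic share of the features drops from one to nearly zero at the threshold, although the Hodge Rayleigh quotients barely move. Rank collapse is also excluded on planar and other hyperfinite complexes of bounded degree, whereas near-total concentration persists on expanders just above the threshold. The proof uses a determinant comparison to turn convergence in depth into a stability inequality, and needs no symmetry of the complex.
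\end{abstract}

\section{Introduction}

Simplicial neural networks (SNNs) process signals on edges and higher-dimensional simplices by filtering them with Hodge Laplacians \citep{roddenberry2021,yang2022}. One reason to use them is that harmonic signals represent the holes of the domain. \citet{liao2026} showed that depth can isolate these signals: a linear SNN with shared symmetric weights generically becomes harmonic-dominant (HD), gradient-dominant (GD) or curl-dominant (CD), according to which of three rates is largest. At rank zero, harmonic dominance is over-smoothing.

Their asymptotic guarantee for nonlinear layers requires the features to contract to zero. They leave open amplifying nonlinear networks, depth-varying and non-symmetric weights, and the status of the three regimes as attractors. A randomly initialized network raises all of these questions at once. For wide random graph networks, \citet{epping2024} found that the state in which all nodes have identical features becomes unstable at large weight variance. This does not say how far from that state the network settles. In particular, it leaves open whether a weak nonlinearity only perturbs spectral concentration or destroys it.

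\noindent\textbf{Contributions.} We show that on meshes it destroys it. For wide random SNNs we first identify three endpoint rates and prove that the trichotomy holds when the largest is at most one (Theorem~\ref{thm:threshold}). Our main result, Theorem~\ref{thm:main}, bounds the concentration of \emph{every} depth limit of a full-rank input in terms of the geometry of the complex. On hyperfinite complexes, most pairs of simplices have nearly orthogonal features. In growth dimension below four, no subspace of sublinear dimension holds a macroscopic amount of mass. We classify the states compatible with exact HD, GD or CD (Proposition~\ref{prop:rigid}), and deduce that harmonic dominance is impossible above the threshold on large meshes with few holes, whether or not a depth limit exists (Corollary~\ref{cor:main}). Expanders show that a geometric hypothesis is necessary (Section~\ref{sec:examples}).

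\section{Preliminaries}

We write $\circ$ for the entrywise product, $\ip{X}{Z}=\Tr(X^\top Z)$, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute row sum.

\subsection{Simplicial Complexes and Their Geometry}

Fix a finite simplicial complex and a rank $k$, and let $N$ be the number of $k$-simplices. We allow normalized boundary maps $\hat B_k=\Sigma_{k-1}^{-1/2}B_k\Sigma_k^{1/2}$ with positive diagonal weights $\Sigma_k$. The Laplacians $\Ld=\hat B_k^\top\hat B_k$ and $\Lu=\hat B_{k+1}\hat B_{k+1}^\top$ have product zero. A joint eigenvector thus has frequency pair $(\nu,0)$, $(0,\nu)$ or $(0,0)$, and is called gradient, curl or harmonic. The largest gradient and curl frequencies are $\nu_g^{\max}$ and $\nu_c^{\max}$. The harmonic space has dimension $\beta_k$, the Betti number.

Two $k$-simplices are \emph{adjacent} if they share a $(k-1)$-face, or span an edge when $k=0$. Off-diagonal entries of the Laplacians vanish on non-adjacent pairs. Let $\dist$ be the resulting graph distance.

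\begin{definition}[Hyperfiniteness and growth]
An \emph{$(\eta,J)$-partition} splits the $k$-simplices into blocks of size at most $J$, so that at most $\eta N$ simplices have a neighbor in another block. A family of complexes is \emph{hyperfinite} if for each $\eta>0$ there is a $J$ for which all its members have such a partition. A complex has \emph{growth dimension} $n\ge1$, with constant $C_0$, if every ball of radius $R\ge1$ contains at most $C_0R^n$ simplices.
\end{definition}

Quasi-uniform meshes of a fixed surface or solid have growth dimension two or three. Planar graphs of bounded degree have $(O(J^{-1/2}),J)$-partitions for every $J$ \citep{lipton1980}.

\subsection{Wide Networks on Simplicial Complexes}

We consider features $F_m\in\mathbb R^{N\times d}$ and layers with finitely many filters,
\begin{equation}\label{eq:layer}
F_{m+1}=\sigma\Big(\sum_iA_iF_mW_i^{(m)}\Big),\qquad A_i=\theta_{i0}I+\theta_{i1}\Ld+\theta_{i2}\Lu .
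\end{equation}
All entries of all $W_i^{(m)}\in\mathbb R^{d\times d}$ are independent $\mathcal N(0,1/d)$ variables, and the weight scale is absorbed into the coefficients $\theta$. This includes the hidden layer of SCoNe \citep{roddenberry2021} at Gaussian initialization. Fix $\Lambda\ge1$ with $\sum_i\|A_i\|_\infty^2\le\Lambda$. It can be chosen independently of $N$ when vertex degrees are bounded and the weights $\Sigma$ are bounded above and below.

\begin{assumption}[Activation]
The function $\sigma$ is bounded and increasing, and $\sigma(x)=\int\omega^{-1}\sin(\omega x)\,d\mu(\omega)$ for a probability measure $\mu$ on $(0,\infty)$ with all moments finite.
\end{assumption}

This assumption is in force throughout. It holds for $\tanh$, $\arctan$ and $\operatorname{erf}(\sqrt\pi x/2)$, where $\mu$ has density $\omega/\sinh(\pi\omega/2)$, density $\ee^{-\omega}$ and a half-Gaussian density, respectively. Oddness of $\sigma$ and the absence of a bias make the layer equivariant under changes of orientation.

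\begin{proposition}[Infinite-width recursion]
Suppose $F_0$ is independent of the weights and $F_0F_0^\top/d\to G_0$ in probability as $d\to\infty$. Then $F_mF_m^\top/d\to G_m$ in probability for each $m$, where
\begin{equation}\label{eq:rec}
K_{m+1}=\T(G_m):=\sum_iA_iG_mA_i,\qquad G_{m+1}=\Phi(K_{m+1}),
\end{equation}
and $\Phi(K):=\mathbb E_{z\sim\mathcal N(0,K)}[\sigma(z)\sigma(z)^\top]$.
\end{proposition}

This is standard; see \citet{niu2023} for graphs. Given $F_m$, the columns of the pre-activation are independent Gaussians with covariance $\T(F_mF_m^\top/d)$, so Chebyshev's inequality and induction prove it. From now on we study \eqref{eq:rec}, and \emph{we always assume $G_0\succ0$}. For example, a signal plus independent noise of any positive variance has this property. If $G_m$ converges, we call its limit a \emph{depth limit}. Every attracting fixed point of \eqref{eq:rec} is a depth limit.

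The Gaussian expectation of a product of two sines gives $\Phi(K)_{ef}=\varphi(K_{ee},K_{ff};K_{ef})$, where for $y^2\le qq'$
\begin{equation}\label{eq:phi}
\varphi(q,q';y)=\iint\ee^{-(q\omega^2+q'\omega'^2)/2}\,\frac{\sinh(\omega\omega'y)}{\omega\omega'}\,d\mu(\omega)\,d\mu(\omega')=\sum_{l\text{ odd}}c_l(q)c_l(q')\,y^l
\end{equation}
and $c_l(q)=(l!)^{-1/2}\int\omega^{l-1}\ee^{-q\omega^2/2}\,d\mu(\omega)>0$. For $0\preceq Y\preceq K$, let $\varphi_K(Y)$ be the matrix with entries $\varphi(K_{ee},K_{ff};Y_{ef})$. Define $\varphi_K'(Y)$ in the same way from $\varphi'=\partial_y\varphi$.

\section{A Hodge Spectral Delocalization Framework}

For a nonzero $G\succeq0$ and a subspace $E$ with orthogonal projector $P_E$, define the \emph{mass fraction} and the Rayleigh quotients
\[
\pi(G,E)=\frac{\Tr(P_EG)}{\Tr G},\qquad \RQ_{\mathrm{down}}(G)=\frac{\Tr(\Ld G)}{\Tr G},\qquad \RQ_{\mathrm{up}}(G)=\frac{\Tr(\Lu G)}{\Tr G}.
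\]
Following \citet{liao2026}, the dynamics is HD, GD or CD if the pair of quotients tends to $(0,0)$, $(\nu_g^{\max},0)$ or $(0,\nu_c^{\max})$. Equivalently, $\pi(G_m,E)\to1$ for the corresponding joint eigenspace $E$.

\paragraph{Endpoint rates.} The matrix $S=\sum_iA_i^2$ acts on a mode with frequency pair $(\nu,\nu')$ by the rate
\[
t(\nu,\nu')=\sum_i(\theta_{i0}+\theta_{i1}\nu+\theta_{i2}\nu')^2 .
\]
Let $t_1,\dots,t_N$ be its eigenvalues and $t_*$ the largest. Put $t_H=t(0,0)$, $t_G=t(\nu_g^{\max},0)$ and $t_C=t(0,\nu_c^{\max})$, omitting an absent gradient or curl family. Since $t$ is convex, $t_*$ is the largest endpoint rate when $\beta_k>0$.

\subsection{Asymptotic Regimes of the Recursion}

We begin with what holds on every complex.

\begin{theorem}[Threshold for the trichotomy]\label{thm:threshold}
Let $0<\beta_k<N$, and suppose that exactly one endpoint attains $t_*$. Let $E_*$ be its eigenspace.
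\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $t_*\le1$, then $G_m\to0$ and $\pi(G_m,E_*)\to1$. The dynamics is HD, GD or CD according to the largest rate.
\item If $t_*>1$, then $G_m\not\to0$. Every limit point $\bar G$ of $\sum_{m<M}G_m/\sum_{m<M}\Tr G_m$ as $M\to\infty$ satisfies
\[
|\RQ(\bar G)-\RQ_*|\le\nu^{\max}\,\frac{t_*-1}{\kappa},\qquad 1-\pi(\bar G,E_*)\le\frac{t_*-1}{\gamma}.
\]
\end{enumerate}
Here $\RQ$ is either quotient, $\RQ_*$ is its value on $E_*$, and $\nu^{\max}$ is the corresponding top frequency. The number $\kappa$ is the gap from $t_*$ to the next endpoint rate, and $\gamma$ is the gap from $t_*$ to the next distinct eigenvalue of $S$.
\end{theorem}

The proof is in App.~\ref{app:threshold}. Just above the threshold, the Rayleigh quotients thus stay close to the linear prediction. The bound on the mass fraction, however, involves a gap $\gamma$ that closes as a mesh is refined. The next theorem shows that concentration is then really lost.

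\subsection{Analysis: Amplifying Networks on Low-Dimensional Complexes}

\begin{theorem}[Hodge spectral delocalization]\label{thm:main}
Let $G$ be any depth limit, on any complex and at any rank. There are constants $c,C>0$, depending only on $\sigma$ and $\Lambda$, such that the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item \emph{(Total mass.)} $\Tr G\ge c\sum_j(t_j-1)_+$.
\item \emph{(No long-range order.)} If the complex has an $(\eta,J)$-partition, then
\[
\frac{\|G\|_F^4}{N^4}\le\frac1{N^2}\sum_{e,f}G_{ef}^4\le C\big(\eta+(J/N)^{1/3}\big).
\]
\item \emph{(No mass in small subspaces.)} If the complex has growth dimension $n<4$, then every subspace $E$ of dimension $r\ge1$ satisfies
\[
\Tr(P_EG)\le C'N\Big(\log\frac{2N}{r}\Big)^{-(4-n)/40},
\]
where $C'$ depends only on $\sigma,\Lambda,n,C_0$.
\end{enumerate}
\end{theorem}

The subspace in (iii) may depend on $G$. Define the \emph{effective rank} of $G$ as the least dimension of a subspace holding half its mass. By (i) and (iii), in growth dimension below four the effective rank is of order $N$ whenever a fixed fraction of the rates exceeds one by a fixed margin.

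\paragraph{Idea of the proof.} With $K=\T(G)$, the limit solves $K=\T(\varphi_K(K))$. This is a semilinear equation on pairs of simplices, and by \eqref{eq:phi} its nonlinearity is superlinear. We treat it by the method used to prove Liouville theorems for stable solutions of $-\Delta u=u^3$ \citep{farina2007}: test a stability inequality against the solution times a cutoff. The difficulty is that $K$ need not be stable in the required sense, and that nothing is known about its form. Instead we split off the part of $K$ with large eigenvalues and prove that this part is almost stable.

\begin{proposition}[Stability of the concentrated part]\label{prop:stab}
Let $G$ be a depth limit and $K=\T(G)$. For $b\ge1$ put
\[
\Delta_b=K(I+K/b)^{-1},\qquad Y=K-\Delta_b,\qquad M=\varphi_K'(Y).
\]
There is a matrix $\Omega\succeq0$ with $\Tr\Omega\le CN/b$, where $C=C(\sigma,\Lambda)$, such that for all $X\in\mathbb R^{N\times N}$,
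\begin{equation}\label{eq:stab}
\ip{X}{\T(X)}\le\sum_{e,f}\frac{X_{ef}^2}{M_{ef}}+\ip{\Omega}{XX^\top+X^\top X}.
\end{equation}
\end{proposition}

The error $\Omega$ is controlled by $\log\det(I+K/b)$, which is small relative to $N$ because few eigenvalues of $K$ can be large. A cutoff at distance $R$ from the diagonal then bounds the average of $Y_{ee}^4$ by $R^{n-4}$, up to logarithms. This is the source of the dimension four. The proofs are in Apps.~\ref{app:stab} and~\ref{app:main}.

Theorem~\ref{thm:main} concerns limits. Exact concentration, however, forces a limit to exist.

\begin{proposition}[Rigidity of exact concentration]\label{prop:rigid}
Let $t_*>1$, and suppose that $\pi(G_m,E)\to1$ for a joint eigenspace $E$ of $\Ld$ and $\Lu$. Then $G_m$ converges to a nonzero matrix proportional to $\sum_aw_aw_a^\top$, where the vectors $w_a\in E\cap\{0,\pm1\}^N$ have disjoint supports.
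\end{proposition}

\begin{corollary}[Failure of the trichotomy on meshes]\label{cor:main}
Let $k\in\{0,1\}$, and fix $\sigma$ and coefficients $\theta$ with $t_H>1$. Consider connected complexes with $N\to\infty$, bounded vertex degrees, and weights $\Sigma$ bounded above and below. On each choose a subspace $E$, and suppose that one of the following holds.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The $1$-skeleta have growth dimension $n<4$ with a common constant, and $\dim E=o(N)$.
\item The $1$-skeleta are planar, and $\dim E=o(N^{1/10})$.
\item The $1$-skeleta form a hyperfinite family, and $\dim E$ is bounded.
\end{enumerate}
Then $\Tr G$ is of order $N$ and $\pi(G,E)\to0$, uniformly over all depth limits $G$. If $E$ is the harmonic, top gradient or top curl eigenspace, then for large $N$ no input $G_0\succ0$ is HD, GD or CD, respectively. This last statement does not assume that $G_m$ converges.
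\end{corollary}

Both statements are proved in App.~\ref{app:rigid}.

\begin{remark}[Other filters]
Proposition~\ref{prop:stab} and Theorem~\ref{thm:main}(ii)--(iii) use only that the $A_i$ are symmetric and local with respect to some graph. Part (i) also uses that they commute. The theorem therefore covers the higher-degree filters of \citet{yang2022}, after passing to a power of the adjacency graph, and every symmetrically normalized graph convolution.
\end{remark}

\section{Examples}\label{sec:examples}

Take the single filter $A=g(I-\tau\mathcal L)$, where $g>0$, $0<\tau\le1$, and $\mathcal L=\Ld+\Lu$ is normalized to have spectrum in $[0,1]$. Then $t_H=g^2$ is the unique largest endpoint rate. If $\beta_k>0$, the linear network is HD for every $g$.

\paragraph{Flows around islands.} Consider edge features on increasingly fine bounded-degree triangulations of a planar region with a fixed positive number of holes, as in trajectory prediction for ocean drifters. For $g\le1$ the harmonic fraction tends to one with depth. For every fixed $g>1$, the harmonic fraction of any depth limit is $O(N^{-1/20})$, by \eqref{eq:planar} below. Yet both Rayleigh quotients of that limit are $O(g^2-1)$, uniformly in $N$. Rayleigh quotients close to $(0,0)$ therefore do not show that the features represent the holes, even at infinite depth.

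\paragraph{Planar graphs and expanders.} Let $k=0$ and $g>1$. On large connected planar graphs of bounded degree, every depth limit has $\Tr G/\|G\|\ge cN^{1/20}$, and on grids of dimension at most three its effective rank is at least $cN$. Now take connected graphs whose smallest nonzero frequency is at least $\nu_0>0$. Then $\gamma\ge g^2\tau\nu_0$. By Theorem~\ref{thm:threshold}(ii), the one-dimensional harmonic space holds a fraction at least $1-(g^2-1)/(g^2\tau\nu_0)$ of the depth-averaged mass, for every $N$. For $g$ slightly above one, the same network is thus almost completely over-smoothed on expanders and cannot converge to an over-smoothed state on large planar graphs.

\paragraph{Existence of limits.} For each $g>1$, depth limits exist on bounded-degree complexes of every size when $\tau$ is small enough (Proposition~\ref{prop:conv}). Theorem~\ref{thm:main} itself places no restriction on $\tau$.

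\section{Related Works}

The Rayleigh-quotient pair, the three regimes and the reduction to endpoint rates by convexity are due to \citet{liao2026}, who extend the graph criteria of \citet{digiovanni2023}. Theorem~\ref{thm:threshold} adapts their approach to random weights.

Covariance recursions and their chaotic phase were studied for fully connected networks by \citet{poole2016}. For wide graph networks, \citet{niu2023} prove that ReLU without bias drives all correlations to one. \citet{wang2025} observe that with $\tanh$ the variation between nodes stops vanishing as the weight variance grows. The closest work is \citet{epping2024}. They also study depth limits of \eqref{eq:rec}, locate the instability of the constant state by linearization, and compute the resulting equilibria numerically. \citet{zhu2026} likewise linearize around a synchronized state. Theorem~\ref{thm:main} applies to all depth limits, at all ranks, and excludes partial concentration as well as exact concentration.

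The idea that local chaos prevents long-range coherence goes back to physical arguments for coupled map lattices \citep{bohr1987}. Our cutoff argument follows the theory of stable solutions of elliptic equations \citep{farina2007}, and Lemma~\ref{lem:schur} is a matrix form of the classical Schur test. The main new steps are Proposition~\ref{prop:stab} and its application to the large eigenvalues of $K$.

\section{Concluding Remarks}

In wide random SNNs, the linear trichotomy holds whenever the largest rate is at most one. Beyond this point the three endpoint rates no longer determine the outcome. A spectral gap preserves approximate concentration near the threshold. On a low-dimensional mesh, any amplification of the harmonic frequency spreads the limiting node or edge features over a number of directions proportional to the size of the mesh.

\paragraph{Limitations and future work.} The results concern untrained, mean-zero weights, with width sent to infinity before depth. We do not prove that \eqref{eq:rec} converges for all parameters. For trajectories without a limit we exclude exact concentration, but not partial concentration. The rates in Theorem~\ref{thm:main} are slow and probably far from optimal, and we do not know whether dimension four is a true boundary for part (iii).

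\appendix
\section*{Appendix}

Constants $c,C>0$ may change from line to line and depend only on $\sigma$ and $\Lambda$ unless stated otherwise. We use three standard facts \citep{bhatia2007}. Entrywise products of positive semidefinite matrices are positive semidefinite (the Schur product theorem), the square root preserves the order $\preceq$, and inversion reverses it on positive definite matrices.

\section{Properties of the recursion}

For $m\ge1$, all entries of $G_m$ and $K_{m+1}$ are at most $Q:=\Lambda\sup\sigma^2$ in absolute value. Indexed by pairs $p=(e,f)$ and $p'=(e',f')$, the map $\T$ has the symmetric kernel
\[
\T_{pp'}=\sum_i(A_i)_{ee'}(A_i)_{ff'},\qquad \sum_{p'}|\T_{pp'}|\le\Lambda .
\]
This kernel vanishes unless $\dist(e,e')\le1$ and $\dist(f,f')\le1$. Also $\T(I)=S\preceq\Lambda I$.

The variance map $v(q):=\varphi(q,q;q)=\mathbb E_{z\sim\mathcal N(0,q)}\sigma(z)^2$ is increasing. By \eqref{eq:phi},
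\begin{equation}\label{eq:v}
\frac{v(q)}q=\iint\frac12\int_{-1}^1\ee^{-q(\omega^2+\omega'^2-2u\omega\omega')/2}\,du\,d\mu(\omega)\,d\mu(\omega').
\end{equation}
Hence $v(q)/q$ decreases from $1$ to $0$, with strictly negative derivative. Write $D_K=\diag(c_1(K_{ee}))$.

\begin{lemma}[The Gaussian kernel]\label{lem:kernel}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For $q,q'\le Q$ and $y^2\le qq'$, we have $c\le\varphi'\le1$, $|\varphi''|\le C$, $|\varphi|\le|y|$, and
\begin{equation}\label{eq:super}
y\varphi-\varphi^2/\varphi'\ge cy^4 .
\end{equation}
\item Let $K=Y+\Delta$ with $Y,\Delta\succeq0$. Then $\varphi_K(Y)\succeq D_KYD_K$, $\varphi_K'(Y)\succeq0$, and $\varphi'_K(Y)\circ Z\succeq D_KZD_K$ for all $Z\succeq0$. Moreover,
\begin{equation}\label{eq:convex}
\varphi_K'(Y)\circ\Delta\preceq\Phi(K)-\varphi_K(Y)\preceq\|\Delta\|\,I .
\end{equation}
\end{enumerate}
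\end{lemma}

\begin{proof}
(a) Since $|\omega\omega'y|\le(q\omega^2+q'\omega'^2)/2$, the integral in \eqref{eq:phi} gives $\varphi'\le1$ and $|\varphi''|\le(\int\omega\,d\mu)^2$ for all $q,q'$. It also shows that $\varphi$ and $\varphi'$ are continuous in $(q,q',y)$. The series gives $\varphi'\ge c_1(Q)^2$. Both $\varphi$ and $y\varphi'-\varphi$ have the sign of $y$, with absolute values at least $c_1(Q)^2|y|$ and $2c_3(Q)^2|y|^3$. Their product divided by $\varphi'$ is the left side of \eqref{eq:super}.

(b) Let $\mathbf c_l$ be the vector with entries $c_l(K_{ee})$. Then $\varphi_K(Y)=\sum_l\mathbf c_l\mathbf c_l^\top\circ Y^{\circ l}$ and $\varphi_K'(Y)=\sum_ll\,\mathbf c_l\mathbf c_l^\top\circ Y^{\circ(l-1)}$. All terms are positive semidefinite, and keeping $l=1$ gives the first claims. Next, $K^{\circ l}-Y^{\circ l}=\Delta\circ\sum_{j<l}K^{\circ j}\circ Y^{\circ(l-1-j)}$ lies between $l\,Y^{\circ(l-1)}\circ\Delta$ and $l\,K^{\circ(l-1)}\circ\Delta$. Sum over $l$ and use $\varphi_K'(K)\circ\Delta\preceq\|\Delta\|\,\varphi_K'(K)\circ I\preceq\|\Delta\|I$.
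\end{proof}

\begin{lemma}[No loss of rank]\label{lem:range}
For all $m\ge1$, $\im K_m=\cR:=\sum_i\im A_i$.
\end{lemma}

\begin{proof}
Suppose that the quadratic form of $G_{m-1}$ is positive definite on $\cR$, as it is for $m=1$. For $0\ne x\in\cR$ some $A_ix\in\cR$ is nonzero, so $x^\top K_mx>0$. Since $\im K_m\subseteq\cR$, equality follows. Now $G_m\succeq DK_mD$ with $D=D_{K_m}\succ0$. If $x\in\cR$ and $x^\top G_mx=0$, then $Dx\perp\cR$. Thus $x^\top Dx=0$ and $x=0$, which completes the induction.
\end{proof}

\begin{lemma}[Limits of positive maps]\label{lem:perron}
Let $\cM_m\to\cM$ be linear maps on symmetric matrices that preserve $\preceq$. Let $Z_m\succeq0$ be a bounded sequence with $\cM_m(Z_m)\preceq Z_{m+1}$ and $\im\cM_m(X)\subseteq\im Z_{m+1}$ for every $X$. Then $\cM$ has spectral radius at most one.
\end{lemma}

\begin{proof}
For any $m$ and $X$ there is a $\lambda$ with $-\lambda Z_{m+1}\preceq\cM_m(X)\preceq\lambda Z_{m+1}$. Hence $\cM_{m'}\cdots\cM_m(X)$ stays bounded as $m'\to\infty$.

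Suppose the spectral radius exceeds one. Split $X=X_++X_-$ along the generalized eigenspaces of $\cM$ of maximal modulus and the remaining ones. In suitable norms, $|\cM X_+|\ge\alpha|X_+|$ and $|\cM X_-|\le\alpha'|X_-|$, with $\alpha>\max(1,\alpha')$. For large $m$, the map $\cM_m$ therefore preserves the cone $|X_-|\le|X_+|$ and multiplies $|X_+|$ there by at least $(1+\alpha)/2$. This contradicts boundedness.
\end{proof}

\begin{lemma}[Matrix Schur test]\label{lem:schur}
Let $\cC(X)=\sum_iC_iXC_i$ with symmetric $C_i$. If $Z,\Gamma\succ0$ and $\cC(Z)\preceq\Gamma Z\Gamma$, then $\ip{X}{\cC(X)}\le\ip{X}{\Gamma X\Gamma}$ for all $X\in\mathbb R^{N\times N}$.
\end{lemma}

\begin{proof}
Replacing $C_i$, $Z$ and $X$ by $\Gamma^{-1/2}C_i\Gamma^{-1/2}$, $\Gamma^{1/2}Z\Gamma^{1/2}$ and $\Gamma^{1/2}X\Gamma^{1/2}$ reduces the claim to $\Gamma=I$. Then $\cC^j(Z)\preceq Z$ for all $j$, so $\cC^j(I)$ is bounded. By Cauchy--Schwarz,
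\[
|x^\top\cC^j(X)y|\le\|X\|\,\big(x^\top\cC^j(I)x\big)^{1/2}\big(y^\top\cC^j(I)y\big)^{1/2}.
\]
Thus $\cC$ has bounded powers on all matrices. It is self-adjoint, so its eigenvalues lie in $[-1,1]$.
\end{proof}

\section{Proof of Proposition~\ref{prop:stab}}\label{app:stab}

Write $\Delta=\Delta_b$ and $D=D_K$. We have $K_m\to K$ and $G=\Phi(K)$. By Lemma~\ref{lem:kernel}(b),
\begin{equation}\label{eq:three}
\T(G)=K,\qquad M\circ\Delta\preceq G,\qquad DKD\preceq G .
\end{equation}
We want to apply Lemma~\ref{lem:schur} to these relations, but the matrices may be singular. The first two steps remove this obstacle, using $G_0\succ0$.

\emph{Step 1: a spectral bound.} Put
\[
U_m=(I+K_m/b)^{-1/2},\qquad Z_m=U_mK_mU_m,\qquad M_m=\varphi'_{K_m}(K_m-Z_m),
\]
and $\cM_m(X)=U_{m+1}\T(M_m\circ X)U_{m+1}$. These maps preserve $\preceq$. By Lemma~\ref{lem:kernel}(b), $M_m\circ Z_m\preceq G_m$, so $\cM_m(Z_m)\preceq Z_{m+1}$. By Lemma~\ref{lem:range}, $\im\cM_m(X)\subseteq\cR=\im Z_{m+1}$. Lemma~\ref{lem:perron} shows that the limit
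\[
\cM(X)=U\,\T(M\circ X)\,U,\qquad U=(I+K/b)^{-1/2},
\]
has spectral radius at most one.

\emph{Step 2: regularization.} Let $\delta=1/b$ and $Z=\sum_{j\ge0}(1+\delta)^{-j}\cM^j(I)$. Then $Z\succeq I$ and $\cM(Z)=(1+\delta)(Z-I)$. Since $U$ is the identity on $\ker K$, the quadratic form of $(1+\delta)Z-\T(M\circ Z)$ is positive definite on $\ker K$. Taking a Schur complement with respect to $\im K\oplus\ker K$ shows that, for small $\varepsilon>0$,
\[
\delta K+\varepsilon\big[(1+\delta)Z-\T(M\circ Z)\big]\succeq0 .
\]
Define $K'=(1+\delta)(K+\varepsilon Z)$, $G'=G+\varepsilon M\circ Z$ and $\Delta'=\Delta+\varepsilon Z$. The last display, \eqref{eq:three} and Lemma~\ref{lem:kernel}(b) give
\begin{equation}\label{eq:reg}
\T(G')\preceq K',\qquad M\circ\Delta'\preceq G',\qquad DK'D\preceq2G',\qquad 0\prec\Delta'\preceq K'.
\end{equation}
In particular $G'\succ0$. Since $K'=(1+\delta)(\Delta'+Y)$, $\Delta'\succeq\Delta+\varepsilon I$ and $Y=\Delta K/b$,
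\begin{equation}\label{eq:det}
\log\frac{\det K'}{\det\Delta'}\le N\delta+\Tr(\Delta'^{-1}Y)\le\frac{N+\Tr K}{b}\le\frac{CN}{b}.
\end{equation}

\emph{Step 3: three Schur tests.} For $X\succ0$, the equation $\Gamma G'\Gamma=X$ has the positive definite solution $G'^{-1/2}(G'^{1/2}XG'^{1/2})^{1/2}G'^{-1/2}$, which is increasing in $X$. We thus obtain $0\prec\Gamma_0\preceq\Gamma$ with
\[
\Gamma G'\Gamma=K',\qquad\Gamma_0G'\Gamma_0=\Delta'.
\]
Apply Lemma~\ref{lem:schur} to the first three relations in \eqref{eq:reg}. The first gives
\begin{equation}\label{eq:s1}
\ip{X}{\T(X)}\le\ip{X}{\Gamma X\Gamma}.
\end{equation}
For the second, write $M=\sum_iu_iu_i^\top$, so that $M\circ X=\sum_i\diag(u_i)X\diag(u_i)$. As $G'=\Gamma_0^{-1}\Delta'\Gamma_0^{-1}$, we get $\ip{X}{M\circ X}\le\ip{X}{\Gamma_0^{-1}X\Gamma_0^{-1}}$. Both sides are positive definite quadratic forms in $X$, because $M_{ef}>0$. Inverting them gives
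\begin{equation}\label{eq:s2}
\ip{X}{\Gamma_0X\Gamma_0}\le\sum_{e,f}X_{ef}^2/M_{ef}.
\end{equation}
For the third, $2G'=(\sqrt2\,\Gamma^{-1})K'(\sqrt2\,\Gamma^{-1})$. Taking $X=xx^\top$ gives $x^\top Dx\le\sqrt2\,x^\top\Gamma^{-1}x$, and so $\|\Gamma\|\le\sqrt2/c_1(Q)$.

\emph{Step 4: comparison of determinants.} Apply $1-\lambda\le-\log\lambda$ to the eigenvalues of $\Gamma^{-1}\Gamma_0$. By \eqref{eq:det},
\[
\Tr(\Gamma-\Gamma_0)\le\|\Gamma\|\Tr(I-\Gamma^{-1}\Gamma_0)\le\|\Gamma\|\log\frac{\det\Gamma}{\det\Gamma_0}=\frac{\|\Gamma\|}2\log\frac{\det K'}{\det\Delta'}\le\frac{CN}b .
\]
Set $\Omega=\|\Gamma\|(\Gamma-\Gamma_0)$. Then
\begin{align*}
\ip{X}{\Gamma X\Gamma}-\ip{X}{\Gamma_0X\Gamma_0}&=\Tr\big(X^\top(\Gamma-\Gamma_0)X\Gamma\big)+\Tr\big(X^\top\Gamma_0X(\Gamma-\Gamma_0)\big)\\
&\le\ip{\Omega}{XX^\top+X^\top X}.
\end{align*}
Together with \eqref{eq:s1} and \eqref{eq:s2}, this proves \eqref{eq:stab}. \qed

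\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We keep the notation of Proposition~\ref{prop:stab}. Note that $0\preceq\Delta_b\preceq K$ and $\|\Delta_b\|\le b$, and that $\Delta_b$ is increasing in $b$.

\subsection{Total mass}

Let $b\to\infty$ in \eqref{eq:stab}. Then $\Omega\to0$, $Y\to0$ and $M_{ef}\to c_1(K_{ee})c_1(K_{ff})$. Take for $X$ the spectral projector $P$ of $S$ onto the rates above one. It commutes with every $A_i$, and $\sum_fP_{ef}^2=P_{ee}\le1$. Since $c_1(q)^{-2}\le1+Cq$ on $[0,Q]$,
\[
\Tr(SP)=\ip{P}{\T(P)}\le\sum_{e,f}\frac{P_{ef}^2}{c_1(K_{ee})c_1(K_{ff})}\le\sum_e\frac{P_{ee}}{c_1(K_{ee})^2}\le\Tr P+C\Tr K .
\]
As $\Tr K=\Tr(SG)\le\Lambda\Tr G$, part (i) follows.

\subsection{No long-range order}

The first inequality in (ii) is Cauchy--Schwarz. For blocks $B,B'$ of the partition, let $X_{BB'}$ agree with $G$ on $B\times B'$ and vanish elsewhere. We sum \eqref{eq:stab} over all these matrices.

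On the left we obtain $\ip{G}{\T(G)}=\ip GK$, except for the terms $\T_{pp'}G_pG_{p'}$ with $p$ and $p'$ in different sets $B\times B'$. In a nonzero term of this kind, one coordinate of $p$ has a neighbor in another block. There are at most $2\eta N^2$ such $p$, so the missing terms total at most $C\eta N^2$ in absolute value.

On the right, $\sum X_{BB'}X_{BB'}^\top$ is positive semidefinite and block diagonal, and each block has trace at most $Q^2JN$. Its norm is therefore at most $Q^2JN$. The same holds for $\sum X_{BB'}^\top X_{BB'}$. Hence
\[
\sum_{e,f}\Big(G_{ef}K_{ef}-\frac{G_{ef}^2}{M_{ef}}\Big)\le CN^2\Big(\eta+\frac Jb\Big).
\]
By Lemma~\ref{lem:kernel}(a), replacing $M=\varphi_K'(Y)$ by $\varphi_K'(K)$ changes the left side by at most
\[
C\sum_{e,f}|(\Delta_b)_{ef}|\le CN\|\Delta_b\|_F\le CN\sqrt{b\Tr K}\le CN^2\sqrt{b/N}.
\]
After this replacement, \eqref{eq:super} bounds each summand below by $cK_{ef}^4\ge cG_{ef}^4$. Choosing $b=J^{2/3}N^{1/3}$ proves (ii).

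\subsection{No mass in small subspaces}

Constants may now also depend on $n$ and $C_0$. Fix an integer $R\ge2$ and put $s=R^8$.

\emph{Step 1: choice of the level $b$.} Let $b_j=s(\Lambda s)^j$ for $0\le j\le s$. The numbers $\Tr\Delta_{b_j}$ increase and lie in $[0,\Tr K]$. So there are consecutive levels $b$ and $b'=\Lambda sb$ with
\begin{equation}\label{eq:level}
s\le b\le(\Lambda s)^s,\qquad\Tr(\Delta_{b'}-\Delta_b)\le\Tr K/s .
\end{equation}
Use this $b$ in Proposition~\ref{prop:stab}, and let $H=\varphi_K(Y)\succeq0$.

\emph{Step 2: $Y$ is almost a subsolution.} Put $\Theta=K-\T(H)=\T(G-H)$. Then $\Theta\preceq K$, and \eqref{eq:convex} gives $0\preceq\Theta\preceq\Lambda bI$. For every splitting $x=x_1+x_2$,
\[
x^\top\Theta x\le(1+s^{-1})\,x_1^\top\Theta x_1+(1+s)\,x_2^\top\Theta x_2\le(1+s^{-1})\big(x_1^\top Kx_1+b'|x_2|^2\big).
\]
Diagonalizing $K$ shows that the minimum of the last bracket over all splittings is $x^\top\Delta_{b'}x$. Therefore, by \eqref{eq:level},
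\begin{equation}\label{eq:sub}
Y-\T(H)=\Theta-\Delta_b\preceq\Xi:=(1+s^{-1})\Delta_{b'}-\Delta_b,\qquad\Xi\succeq0,\qquad\Tr\Xi\le CN/s .
\end{equation}

\emph{Step 3: a cutoff with positive semidefinite square.} Let $\psi_e\in\mathbb R^N$ be the unit vector proportional to $x\mapsto\ee^{-\dist(e,x)/R}$, and put $\chi_{ef}=(\psi_e^\top\psi_f)^{1/2}$. Then $0\le\chi_{ef}\le1$, $\chi_{ee}=1$ and $\chi^{\circ2}\succeq0$.

Moving $e$ to a neighbor changes each entry of $\psi_e$ by a factor between $\ee^{-2/R}$ and $\ee^{2/R}$. If $\T_{pp'}\ne0$, then $\chi_p$ and $\chi_{p'}$ differ by a factor in the same range, and so
\begin{equation}\label{eq:lip}
(\chi_p-\chi_{p'})^2\le CR^{-2}\chi_p\chi_{p'} .
\end{equation}
The growth bound gives $\sum_x\ee^{-\dist(e,x)/\rho}\le C\rho^n$ for $\rho\ge1$. Before normalization $\psi_e$ has norm at least one, and $\dist(e,x)+\dist(f,x)\ge\frac12\dist(e,f)+\frac12\dist(e,x)$. Hence $\chi_{ef}\le CR^{n/2}\ee^{-\dist(e,f)/(4R)}$. Using this for $\dist(e,f)>48R\log R$, and $\chi_{ef}\le1$ otherwise, we get
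\begin{equation}\label{eq:vol}
\sum_f\chi_{ef}\le V:=C(R\log R)^n,\qquad 1\le V\le CR^4 .
\end{equation}

\emph{Step 4: the Liouville estimate.} Take $X=\chi\circ H$. By the symmetry of the kernel of $\T$,
\[
\ip{X}{\T(X)}=\ip{\chi^{\circ2}\circ H}{\T(H)}-\frac12\sum_{p,p'}\T_{pp'}H_pH_{p'}(\chi_p-\chi_{p'})^2 .
\]
By \eqref{eq:lip} and $|H_p|\le|Y_p|$, the last sum is at most $CR^{-2}\sum_p\chi_p^2Y_p^2$ in absolute value. By \eqref{eq:vol}, the symmetric matrices $X$ and $\chi^{\circ2}\circ H$ have norm at most $QV$. The second is positive semidefinite, so \eqref{eq:sub} gives
\[
\ip{\chi^{\circ2}\circ H}{\T(H)}\ge\sum_p\chi_p^2H_pY_p-CVN/s .
\]
The error term in \eqref{eq:stab} is at most $2\|X\|^2\Tr\Omega\le CV^2N/s$. Combining these estimates with \eqref{eq:stab} and \eqref{eq:super},
\[
c\sum_p\chi_p^2Y_p^4\le\sum_p\chi_p^2\Big(H_pY_p-\frac{H_p^2}{M_p}\Big)\le\frac C{R^2}\sum_p\chi_p^2Y_p^2+\frac{CV^2N}s .
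\]
Use $CR^{-2}y^2\le\frac c2y^4+\frac{C^2}{2c}R^{-4}$ to absorb the quadratic term. Since $\sum_p\chi_p^2\le VN$ and $V/s\le CR^{-4}$, we obtain
\[
\sum_eY_{ee}^4\le\sum_p\chi_p^2Y_p^4\le CNVR^{-4}\le CNR^{n-4}(\log R)^n .
\]

\emph{Step 5: conclusion.} By \eqref{eq:convex}, $G\preceq H+bI$. Also $H\succeq0$ and $\Tr H\le\Tr Y$. H\"older's inequality and \eqref{eq:level} give
\[
\Tr(P_EG)\le\Tr Y+rb\le CN\big(R^{n-4}(\log R)^n\big)^{1/4}+r\,(\Lambda R^8)^{R^8}.
\]
If $N/r$ exceeds a large constant, take $R=\lfloor(\log(N/r))^{1/9}\rfloor$. The second term is then at most $N\sqrt{r/N}$, and the first is at most $CN(\log(N/r))^{-(4-n)/40}$. For bounded $N/r$, the claim follows from $\Tr G\le QN$. This proves (iii). \qed

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\begin{lemma}[Persistence]\label{lem:persist}
If $G_m\to0$ and $\|G_m\|=O(u^m)$ for some $u>0$, then $u\ge t_*$. In particular, $G_m\not\to0$ when $t_*>1$.
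\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:perron} to $Z_m=u^{-m}K_m$ and $\cM_m(X)=u^{-1}\T(D_{K_m}XD_{K_m})$. Its hypotheses follow from Lemmas~\ref{lem:kernel}(b) and~\ref{lem:range}. The limit is $u^{-1}\T$, and $\T(xx^\top)=t_*xx^\top$ for a joint eigenvector $x$ of top rate. For the last claim take $u=1$.
\end{proof}

Write the frequency pair of mode $j$ as a convex combination of the endpoints, and let $\lambda_j$ be the coefficient of the winning endpoint. Convexity of $t$ gives
\begin{equation}\label{eq:bary}
t_*-t_j\ge\kappa(1-\lambda_j).
\end{equation}
In particular, $E_*$ is the top eigenspace of $S$.

\emph{Part (i).} By \eqref{eq:v}, every $G\succeq0$ satisfies $\Tr\Phi(\T(G))\le\Tr\T(G)\le\Tr G$, and the first inequality is strict unless $\T(G)=0$. So $\Tr G_m$ decreases. At a limit point both inequalities are equalities, which forces $G=0$. Thus $G_m\to0$.

Since $|\sigma(x)-x|\le C|x|^3$, we now have $G_{m+1}=\T(G_m)+o(\Tr G_m)$. Let $\pi_m=\pi(G_m,E_*)$, and let $t'\in(0,t_*)$ bound all rates outside $E_*$. Then
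\[
\pi_{m+1}\ge h(\pi_m)-o(1),\qquad h(x)=\frac{t_*x}{t_*x+t'(1-x)} .
\]
The function $h$ is increasing, and $h(x)>x$ on $(0,1)$. For each $x\in(0,1)$ and all large $m$, $\pi_m\ge x$ therefore implies $\pi_{m+1}\ge x$. It follows that $\pi_m$ converges, and its limit is $0$ or $1$. If it were $0$, then $\Tr G_{m+1}\le(t'+o(1))\Tr G_m$, contradicting Lemma~\ref{lem:persist}.

\emph{Part (ii).} By Lemma~\ref{lem:persist}, $\sum_m\Tr G_m=\infty$. Summing $\Tr G_{m+1}\le\Tr(SG_m)$ and normalizing gives $\Tr(S\bar G)\ge1$. If $\bar g_j$ is the mass of $\bar G$ in mode $j$, this says that $\sum_j\bar g_j(t_*-t_j)\le t_*-1$. The bound on $\pi$ follows at once. Either frequency of mode $j$ differs from its value on $E_*$ by at most $\nu^{\max}(1-\lambda_j)$, so \eqref{eq:bary} gives the bound on $\RQ$. \qed

\section{Exact concentration and convergence}\label{app:rigid}

\subsection{Proof of Proposition~\ref{prop:rigid}}

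We use an elementary fact. Let $h$ be continuous and nondecreasing, with finitely many fixed points. Then a bounded sequence with $x_{m+1}=h(x_m)+o(1)$ converges to a fixed point. Indeed, a level $x$ with $h(x)\ne x$ can eventually be crossed in only one direction.

Since $G_m$ is bounded and positive semidefinite, the hypothesis gives $G_m-P_EG_mP_E\to0$. Each $A_i$ is a scalar on $E$. With $t$ the rate of $E$, we obtain
\[
K_{m+1}=tG_m+o(1)=t\,\Phi(K_m)+o(1).
\]
By \eqref{eq:v}, the map $q\mapsto tv(q)$ has at most one positive fixed point $q_*$. So each diagonal entry of $K_m$ tends to $0$ or $q_*$. If the entry at $e$ or at $f$ tends to zero, so does $(K_m)_{ef}$.

Otherwise the absolute correlation between $e$ and $f$ follows, up to $o(1)$, the map $x\mapsto t\varphi(q_*,q_*;q_*x)/q_*$. This map is increasing and strictly convex on $[0,1]$, and fixes $0$ and $1$. The absolute correlation therefore tends to $0$ or $1$. In the second case its sign is eventually constant, because $\varphi$ has the sign of $y$.

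Thus $K_m$ converges to a positive semidefinite matrix $K$ with entries in $\{0,\pm q_*\}$. It is the Gram matrix of vectors that are pairwise equal, opposite or orthogonal. Hence $K=q_*\sum_aw_aw_a^\top$ with disjointly supported $w_a\in\{0,\pm1\}^N$. By Lemma~\ref{lem:persist}, $K\ne0$, so $t>0$ and $G_m\to K/t$. The image of this limit lies in $E$, so every $w_a$ does. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

Constants may now depend on the family of complexes and on $\theta$. Let $N_0$ be the number of vertices, which is comparable to $N$.

\emph{Geometry.} In all three cases the $1$-skeleta are hyperfinite. In case (a), repeatedly grow a ball in the remaining graph until the next layer would enlarge it by a factor at most $1+\eta$, and remove it as a block. Polynomial growth bounds the radius in terms of $\eta$, and at most $C\eta N_0$ edges are cut. Since degrees are bounded, growth bounds and partitions pass from vertices to edges with a change of constants. For partitions, assign each edge to the block of one endpoint.

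\emph{Total mass.} Take an $(\eta,J)$-partition of the vertices. Call a block good if at most a $2\eta$ fraction of its vertices have a neighbor in another block. Good blocks cover at least $N_0/2$ vertices, so there are at least $N_0/(2J)$ of them. If $x$ is constant on each good block and zero elsewhere, then $|B_1^\top x|^2\le C\eta|x|^2$.

Applying the min-max principle to the vectors $\Sigma_0^{1/2}x$ shows that $\hat B_1\hat B_1^\top$ has at least $N_0/(2J)$ eigenvalues in $[0,C\eta]$. By connectedness all but one are nonzero, and these are also gradient frequencies at rank one. For a small fixed $\eta$, the corresponding rates exceed $(1+t_H)/2$. For large $N$ we thus have $t_*>1$, and Theorem~\ref{thm:main}(i) gives $cN\le\Tr G\le QN$.

\emph{Mass fraction.} Case (a) now follows from Theorem~\ref{thm:main}(iii). For the other cases, use $\Tr(P_EG)\le\sqrt{\dim E}\,\|G\|_F$ and Theorem~\ref{thm:main}(ii). In case (c), let $N\to\infty$ and then $\eta\to0$. In case (b), take $J$ of order $N^{2/5}$ and $\eta=O(N^{-1/5})$, which gives
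\begin{equation}\label{eq:planar}
\pi(G,E)\le C\sqrt{\dim E}\;N^{-1/20}.
\end{equation}
Finally, if $E$ is a joint eigenspace and $\pi(G_m,E)\to1$, Proposition~\ref{prop:rigid} produces a depth limit with $\pi(G,E)=1$. This is impossible for large $N$. \qed

\subsection{Convergence for small steps}

\begin{proposition}\label{prop:conv}
Let $A=g(I-\tau\mathcal L)$ with $g>1$ and $\|\mathcal L\|_\infty\le C_1$. For every $\varepsilon>0$ there is a $\tau_0=\tau_0(\sigma,g,C_1,\varepsilon)>0$, independent of $N$, such that $G_m$ converges whenever $0\le\tau\le\tau_0$, $G_0\succeq\varepsilon I$, and the diagonal entries of $G_0$ are at most $1/\varepsilon$.
\end{proposition}

\begin{proof}
Measure matrices by their largest absolute entry. In this norm $\T=g^2\,\mathrm{id}+O(\tau)$, uniformly in $N$. By \eqref{eq:v}, there is a unique $q_*>0$ with $g^2v(q_*)=q_*$.

For $\tau=0$, each $2\times2$ principal submatrix of $K_m$ evolves separately, by the map
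\[
(q,q',y)\mapsto g^2\big(v(q),v(q'),\varphi(q,q';y)\big).
\]
The variances tend to $q_*$. The absolute correlation starts below one and never increases, by Cauchy--Schwarz in the series \eqref{eq:phi}. As in the proof of Proposition~\ref{prop:rigid}, it then tends to zero.

The Jacobian at $(q_*,q_*,0)$ is diagonal, with entries $g^2v'(q_*)$ and $g^2c_1(q_*)^2$. Both lie in $[0,1)$, by \eqref{eq:v} and \eqref{eq:phi}. So $K\mapsto g^2\Phi(K)$ is a contraction on the positive semidefinite matrices in a closed ball around $q_*I$, with radius and contraction factor independent of $N$. For small $\tau$, the map $K\mapsto\T(\Phi(K))$ is still a contraction of this set into itself.

The admissible initial $2\times2$ submatrices lie in a compact set of positive definite matrices. Hence for $\tau=0$ the trajectory enters the ball of half the radius after a bounded number of layers. By uniform continuity, for small $\tau$ it enters the full ball, and then it converges.
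\end{proof}

\end{document}
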